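# Exact Almost-Sure Rates for Training-Free Targeted Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-Free Targeted Flow (TFTF) is a sequential Monte Carlo (SMC) method for conditional sampling with flow matching models. Qu and Liu proved that its estimates converge almost surely when the importance weights are bounded. We show that TFTF obeys the same strong laws as the sample mean of one explicit random variable. Driving resampling by Poisson clocks leaves the law of each run unchanged and lets runs of different sizes share particles. All runs with at most $K$ particles then need asymptotically as many network evaluations as one run with $K$ particles. They converge almost surely for every integrable test function, with no condition on the weights. We give necessary and sufficient conditions for polynomial rates and prove a law of the iterated logarithm with the exact constant. We also determine the rates of mutually independent runs, which are slower. The proofs apply to general SMC with multinomial resampling.

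## 1. Introduction

A flow matching model (Lipman et al., 2023; Liu et al., 2023) produces samples from a distribution $p_{\rm data}$ by integrating an ordinary differential equation (ODE). Many applications need the posterior $p_{\rm data}(\cdot|y)\propto p_{\rm data}(\cdot)\tilde p(y|\cdot)$ instead. The TFTF sampler of Qu and Liu (2026) reaches it without retraining, by running $K$ weighted particles through a stochastic middle phase. Their main result is almost sure convergence as $K\to\infty$, for bounded continuous test functions and bounded weights. It gives no rate. To make the weights bounded, they inflate the proposal variance, add a constant to the look-ahead function and clip the guidance gradient.

General SMC theory offers two kinds of guarantee. Convergence in probability and central limit theorems hold under first and second moment conditions (Douc and Moulines, 2008). The almost sure theorems require bounds on the weights, or on their conditional moments, that are uniform in the current state (Crisan and Doucet, 2002; Mbalawata and Särkkä, 2014; Rohrbach and Jack, 2022). Such bounds can fail for TFTF even with Gaussian data and a Gaussian likelihood.

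An almost sure statement concerns the runs for all $K$ jointly. In importance sampling one simply appends a sample, and the classical strong laws apply. In SMC a change of $K$ affects every resampling step, so runs of different sizes are usually treated as independent.

In this paper, we construct every run from one sequence of independent random trees. The run with $K$ particles consists exactly of the first $K$ trees, pruned at one random threshold per resampling step. All interaction between particles passes through these thresholds.

This construction has three consequences. First, the convergence theorem of Qu and Liu holds for these runs with its hypothesis removed (Proposition 2). Second, on every regular scale and for every integrable test function, the almost sure error is comparable to that of a sample mean (Proposition 4). This is our main result. Together with a linearization, it gives sharp rates and exact constants (Proposition 5). Third, Nested TFTF converges under any adaptive outer resampling rule, a case that Qu and Liu leave open (Proposition 6).

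## 2. Background

### 2.1. Training-Free Targeted Flow

TFTF follows the pretrained ODE until time $t_{n_1}$, takes $n=n_2-n_1\ge1$ stochastic steps, and then applies the ODE flow map $T$ from $t_{n_2}$ to $1$. We number the stochastic stages $p=0,\dots,n$.

Let $P$ be the law of the unconditional chain $X_{0:n}$, with initial density $q_0$ and transition densities $h_p$. Let $q_p$ be the guided proposal densities, and let $\hat x_1$ be the one-step Euler prediction of the endpoint at the relevant time. Put
$$g_p(x)=\tilde p(y|\hat x_1(x))\quad(p<n),\qquad g_n(x)=\tilde p(y|T(x)),\qquad Z_p=E_P\,g_p(X_p).$$
We assume only what is needed to define the sampler: $g_p>0$ for $p<n$, $0<Z_p<\infty$, and $h_p(\cdot|x)\ll q_p(\cdot|x)$.

The targets and the incremental weights are
$$\pi_p(dx_{0:p})=\frac{g_p(x_p)}{Z_p}P(dx_{0:p}),\qquad w_p=\frac{Z_{p-1}}{Z_p}R_p\,g_p(x_p),\qquad R_p=\frac{h_p(x_p|x_{p-1})}{g_{p-1}(x_{p-1})\,q_p(x_p|x_{p-1})},$$
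with $Z_{-1}=R_0=1$. No resampling occurs after $t_{n_2}$, so we have merged the last two weights of Qu and Liu into $w_n$. With $\eta_0=q_0$ and $\eta_p=\pi_{p-1}\otimes q_p$, we have $\pi_p=w_p\eta_p$.

The sampler draws $K$ particles from $q_0$. At stage $p\ge1$ it resamples multinomially according to $w_{p-1}$ and extends each path by $q_p$. Let $\pi_p^K$ be the self-normalized empirical measure with weights $w_p$. If all weights vanish at some stage, we set the estimates from that stage on to zero. For $\phi\in L^1(\pi_n)$ write
$$e_K(\phi)=\pi_n^K(\phi)-\pi_n(\phi).$$

When the velocity field and the transitions are exact, $T(X_n)$ has law $p_{\rm data}(\cdot|y)$ under $\pi_n$ (Qu and Liu, 2026). Otherwise $\pi_n$ gives the posterior of the learned and discretized model. Our results cover both cases. The number $n$ is fixed throughout.

### 2.2. Strong Laws for Sample Means

Let $\xi$ have mean zero, and let $\Sigma_K$ be a sum of $K$ independent copies of $\xi$. We call the sums *recycled* if they are partial sums of one sequence, and *fresh* if they are independent for different $K$. The limits below are almost sure.

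- **(S1)** Recycled sums are $o(K)$. For $1<s<2$, they are $o(K^{1/s})$ if and only if $E|\xi|^s<\infty$ (Kolmogorov and Marcinkiewicz–Zygmund; see Chow and Teicher, 1997).
- **(S2)** Recycled sums satisfy $\limsup|\Sigma_K|/\sqrt{2K\log\log K}=(E\xi^2)^{1/2}\in[0,\infty]$ (Hartman and Wintner, 1941; Strassen, 1966).
- **(S3)** For $2\le s<4$, fresh sums are $o(K^{2/s})$ if and only if $E|\xi|^s<\infty$. This is the theorem of Baum and Katz (1965) combined with the Borel–Cantelli lemmas. The case $s=2$ is due to Hsu, Robbins and Erdős.
- **(S4)** Fresh sums satisfy $\limsup|\Sigma_K|/\sqrt{2K\log K}=(E\xi^2)^{1/2}$ if $E[\xi^4/\log^2(e+|\xi|)]<\infty$ (Lai, 1974; Qi, 1994).

We also use an inequality of Montgomery-Smith (1993), in the form of de la Peña and Giné (1999, Theorem 1.1.5). Partial sums of i.i.d. vectors in a finite-dimensional normed space satisfy
$$\Pr\Big(\max_{k\le K}\|\Sigma_k\|>t\Big)\le9\Pr\big(\|\Sigma_K\|>t/30\big).\tag{1}$$

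## 3. Strong Laws for Training-Free Conditional Sampling

### 3.1. Resampling with Poisson Clocks

**The tree.** The root, in generation $0$, carries a state drawn from $q_0$. A node of generation $p-1<n$ with path $x_{0:p-1}$ has one child at each point of a Poisson process on $(0,\infty)$ of rate $w_{p-1}(x_{0:p-1})$. We call that point the child's *birth time*. Each node's clock starts at zero. Each child extends its parent's path by a draw from $q_p(\cdot|x_{p-1})$. All these draws are conditionally independent.

> **Algorithm 1. TFTF with Poisson clocks**
>
> **Input:** $K$ independent trees.
>
> 1. Let $A_0^K$ be the set of their roots.
> 2. For $p=1,\dots,n$, let $A_p^K$ consist of the $K$ earliest-born children of nodes in $A_{p-1}^K$. Let $\tau_p^K$ be the largest of their birth times.
> 3. Return the points $T(x_n)$ for the nodes of $A_n^K$, with weights proportional to $w_n$.

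Multiplying all rates in a generation by a constant preserves the order of births, so the constants $Z_p$ are not needed to run the algorithm. Birth times are generated on demand. A node's state is drawn and stored when the node is first selected.

**Proposition 1** (Proof in Appendix A.1). *For every $K$, the weighted particles of Algorithm 1 have the same law as those of TFTF.*

**Recycled and fresh runs.** We call the runs *recycled* if run $K$ uses the first $K$ trees of one infinite sequence. We call them *fresh* if each run has its own trees. Fresh runs are ordinary independent executions of TFTF.

**Proposition 2** (Proof in Appendix A.3). *For recycled runs, every $p\le n$ and every $\phi\in L^1(\pi_p)$, almost surely*
$$\pi_p^K(\phi)\to\pi_p(\phi)\qquad\text{and}\qquad\frac1K\Big|\bigcup_{k\le K}A_p^k\Big|\to1.$$

The first limit needs no condition on the weights. By the second, runs $1,\dots,K$ together use $1+o(1)$ times the network evaluations of run $K$ alone.

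### 3.2. Exact Rates

**The comparison variable.** For $\tau\in[0,\infty)^n$, call every root $\tau$-*alive*. Call a node of generation $p\ge1$ $\tau$-alive if its parent is $\tau$-alive and its birth time is at most $\tau_p$. A scalar in place of $\tau$ denotes a constant vector. For one tree, define
$$Y_m(\tau;\psi)=\sum_{\substack{v\ \tau\text{-alive}\\ \text{in generation }m}}w_m(v)\psi(v),\qquad U_\phi=Y_n\big(1;\phi-\pi_n(\phi)\big).$$
The variable $U_\phi$ does not depend on $K$. Its low moments are governed by
$$J_m(s,\psi)=Z_m^{-s}\sum_{p=0}^mZ_{p-1}^{s-1}\,E_P\Big[R_p^{s-1}\,\big|E_P[g_m(X_m)\psi\mid X_{0:p}]\big|^s\Big].$$
The quantity $\sigma^2(\phi)=J_n(2,\phi-\pi_n(\phi))$ is the familiar asymptotic variance of SMC. For fresh runs only, we impose the usual hypothesis of the SMC central limit theorem (see Rohrbach and Jack, 2022, Theorem 3.2):
$$J_m(2,1)<\infty\qquad\text{for }0\le m\le n.\tag{V}$$

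**Proposition 3** (Proof in Appendix A.2). *Let $\phi\in L^1(\pi_n)$.*

1. *$EU_\phi=0$ and $EU_\phi^2=\sigma^2(\phi)\in[0,\infty]$.*
2. *If $1<s<2$ and $J_n(s,\phi-\pi_n(\phi))<\infty$, then $E|U_\phi|^s<\infty$.*
3. *Let $r\ge2$ be an integer. Suppose that for every $p$, the integral $\int w_p^r\,q_p\,dx_p$ is bounded uniformly in the past. Then (V) holds, and $E|U_\phi|^r<\infty$ for bounded $\phi$.*

**Comparison with a sample mean.** Our main result makes no moment assumption on $U_\phi$.

**Proposition 4** (Proof in Appendix B). *Consider recycled runs, or fresh runs under (V). Let $\phi\in L^1(\pi_n)$, and let $\Sigma_K$ be recycled or fresh sums, respectively, of copies of $U_\phi$. Let $0<b_K\uparrow\infty$ satisfy $b_{2K}\le Bb_K$. Then the upper limits below are almost surely constant in $[0,\infty]$, and*
$$\frac1C\limsup_{K\to\infty}\frac{|\Sigma_K|}{b_K}\;\le\;\limsup_{K\to\infty}\frac{K|e_K(\phi)|}{b_K}\;\le\;C\limsup_{K\to\infty}\frac{|\Sigma_K|}{b_K},$$
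*where $C$ depends only on $n$ and $B$.*

On the two critical scales the constant $C$ can be removed.

**Proposition 5** (Proof in Appendix C). *Let $\phi\in L^1(\pi_n)$. For recycled runs:*

*(a) For $1<s<2$, $e_K(\phi)=o(K^{1/s-1})$ almost surely if and only if $E|U_\phi|^s<\infty$.*

*(b) Whether or not $\sigma(\phi)$ is finite,*
$$\limsup_{K\to\infty}\sqrt{\frac K{2\log\log K}}\;|e_K(\phi)|=\sigma(\phi)\quad\text{almost surely}.$$
*If $\sigma(\phi)<\infty$ and $\Sigma_K$ is the sum of $U_\phi$ over the first $K$ trees, then*
$$\frac{Ke_K(\phi)-\Sigma_K}{\sqrt{K\log\log K}}\to0\ \text{ almost surely},\qquad\max_{k\le K}\frac{|ke_k(\phi)-\Sigma_k|}{\sqrt K}\to0\ \text{ in probability}.\tag{2}$$

*For fresh runs under (V):*

*(c) For $2\le s<4$, $e_K(\phi)=o(K^{2/s-1})$ almost surely if and only if $E|U_\phi|^s<\infty$.*

*(d) Almost surely,*
$$\limsup_{K\to\infty}\sqrt{\frac K{2\log K}}\;|e_K(\phi)|=\begin{cases}\sigma(\phi)&\text{if }E\big[U_\phi^4/\log^2(e+|U_\phi|)\big]<\infty,\\ \infty&\text{otherwise.}\end{cases}$$

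**Remark 1.** Under the hypotheses of Qu and Liu, Proposition 3 shows that both (b) and (d) hold with the finite constant $\sigma(\phi)$. By the two Borel–Cantelli lemmas, the upper bounds in (c) and (d) hold under every joint law of the runs.

**Remark 2.** When $\sigma(\phi)<\infty$, (2) and Donsker's theorem show that $t\mapsto K^{-1/2}\lfloor Kt\rfloor e_{\lfloor Kt\rfloor}(\phi)$ converges in law to $\sigma(\phi)$ times Brownian motion. The time parameter here is the number of particles.

### 3.3. Adaptive Resampling in Nested TFTF

Nested TFTF runs $M$ groups of $K$ particles, which we call islands. It resamples whole islands when their effective sample size falls below a threshold. Qu and Liu prove convergence as $M\to\infty$ for bounded weights, assuming that islands are resampled at every stage.

**Proposition 6** (Proof in Appendix D). *Fix $K$. Let the decision to resample the islands multinomially before each stage be any measurable function of $M$ and the run so far. For every $\phi\in L^1(\pi_n)$, the Nested TFTF estimate converges to $\pi_n(\phi)$ in probability as $M\to\infty$. It converges almost surely for the recycled construction of Appendix D. If $\phi$ is bounded and the integrals $\int w_p^2q_p\,dx_p$ are uniformly bounded, it converges almost surely under every joint law of the runs.*

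## 4. Toy Example

Take $p_{\rm data}=\mathcal N(0,1)$ and $\tilde p(y|x)\propto e^{-x^2/2}$. Use one Euler–Maruyama step from $t=1/2$ to $t=3/4$, with the noise level $\alpha(t)=1/t$ and guidance scale $\beta\ge0$ of Qu and Liu. Apply none of their three safeguards. Then
$$q_0=\mathcal N(0,\tfrac12),\quad h_1(\cdot|x)=\mathcal N(\tfrac x2,\tfrac12),\quad q_1(\cdot|x)=\mathcal N\big(\tfrac{(1-\beta)x}2,\tfrac12\big),\quad\hat x_1(x)=x,\quad T(x)=\sqrt{8/5}\,x.$$
Under $P$ we have $T(X_1)\sim\mathcal N(0,1)$, so the target is the true posterior $\mathcal N(0,1/2)$. For every $\beta$, even the conditional mean of $w_1$ is unbounded in $x_0$. The almost sure theorems cited in Section 1 therefore do not apply.

Let $\phi=1\{x_1>0\}$. Appendix E shows that, for $s\ge1$, $E|U_\phi|^s<\infty$ exactly when
$$(5+4s)\big(20+4s-5(s-1)(2+\beta^2)\big)>\big(4s-5(s-1)\beta\big)^2.\tag{3}$$
This holds on an interval $[1,s_*(\beta))$, and $s_*(\beta)>2$ exactly when $\beta<17/9$.

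**Default guidance.** For $\beta=1$ we have $s_*=(19+\sqrt{1441})/18\approx3.16$. Recycled runs obey the law of the iterated logarithm. Fresh runs have error $o(K^{-a})$ almost surely if and only if $a<1-2/s_*\approx0.368$.

**Strong guidance.** For $\beta\ge17/9$, fresh runs fail to converge almost surely for some bounded continuous function of the output (Appendix E). Recycled runs still converge. Their error for $\phi$ is $o(K^{-a})$ almost surely if and only if $a<1-1/s_*$.

## 5. Related Work

SMC guidance for generative models includes the twisted diffusion sampler of Wu et al. (2023). Since TFTF appeared, Li, Qu and Liu (2026) have proved an $L^2$ bound of order $K^{-1/2}$ for a Schrödinger bridge analogue with bounded weights. Strasman et al. (2026) bound particle error together with score and discretization error. These results control the error at a given $K$. Ours describe the whole sequence of errors, and do not address model bias.

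Rohrbach and Jack (2022) give an example in which independent SMC runs converge in probability but not almost surely. The constant in Proposition 5(d) also appears in moderate deviation principles, which need stronger assumptions (Douc et al., 2005). Adaptive resampling is analysed by Del Moral et al. (2012), through comparison with a deterministic schedule, and by Whiteley et al. (2016) for bounded weights. Del Moral et al. (2014) study adaptive island models.

Several earlier ideas are close to our construction. Poissonizing a multinomial law is classical, and Chan and Lai (2013) decompose the SMC error by initial ancestor. Kouritzin (2017) transfers Marcinkiewicz strong laws to a residual branching filter by coupling it with independent particle families. Cąkała et al. (2017) use Poisson offspring numbers, and the particle cascade of Paige et al. (2014) allows particles to be added during a run. These last three algorithms have random population sizes. Algorithm 1 has exactly the law of fixed-size multinomial SMC. We know of no earlier two-sided comparison like Proposition 4 for that algorithm.

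## 6. Conclusion

With Poisson clocks, TFTF becomes a sum over independent trees pruned at finitely many random thresholds. This gives a strong law without conditions on the weights, and sharp almost sure rates for each test function. The analysis uses a fixed number of stages and multinomial resampling. It does not cover the systematic resampling used in the experiments of Qu and Liu.

## References

- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
- Baum, L. E. and Katz, M. (1965). Convergence rates in the law of large numbers. *Trans. Amer. Math. Soc.* 120.
- Cąkała, T., Miasojedow, B. and Niemiro, W. (2017). Particle MCMC with Poisson resampling: parallelization and continuous time models. arXiv:1707.01660.
- Chan, H. P. and Lai, T. L. (2013). A general theory of particle filters in hidden Markov models and some applications. *Ann. Statist.* 41.
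- Chow, Y. S. and Teicher, H. (1997). *Probability Theory*, 3rd ed. Springer.
- Crisan, D. and Doucet, A. (2002). A survey of convergence results on particle filtering methods for practitioners. *IEEE Trans. Signal Process.* 50.
- de la Peña, V. H. and Giné, E. (1999). *Decoupling*. Springer.
- Del Moral, P., Doucet, A. and Jasra, A. (2012). On adaptive resampling strategies for sequential Monte Carlo methods. *Bernoulli* 18.
- Del Moral, P., Moulines, E., Olsson, J. and Vergé, C. (2014). Convergence properties of weighted particle islands with application to the double bootstrap algorithm. arXiv:1410.4231.
- Douc, R., Guillin, A. and Najim, J. (2005). Moderate deviations for particle filtering. *Ann. Appl. Probab.* 15.
- Douc, R. and Moulines, E. (2008). Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *Ann. Statist.* 36.
- Hartman, P. and Wintner, A. (1941). On the law of the iterated logarithm. *Amer. J. Math.* 63.
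- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Kouritzin, M. A. (2017). Convergence rates for residual branching particle filters. *J. Math. Anal. Appl.* 449.
- Lai, T. L. (1974). Limit theorems for delayed sums. *Ann. Probab.* 2.
- Li, M., Qu, Q. and Liu, J. S. (2026). BridgeTwist: twisting Schrödinger bridges for training-free conditional sampling. arXiv:2610.18658.
- Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M. and Le, M. (2023). Flow matching for generative modeling. *ICLR*.
- Liu, X., Gong, C. and Liu, Q. (2023). Flow straight and fast. *ICLR*.
- Mbalawata, I. S. and Särkkä, S. (2014). Moment conditions for convergence of particle filters with unbounded importance weights. arXiv:1403.6585.
- Montgomery-Smith, S. J. (1993). Comparison of sums of independent identically distributed random vectors. *Probab. Math. Statist.* 14.
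- Paige, B., Wood, F., Doucet, A. and Teh, Y. W. (2014). Asynchronous anytime sequential Monte Carlo. arXiv:1407.2864.
- Qi, Y.-C. (1994). On strong convergence of arrays. *Bull. Austral. Math. Soc.* 50.
- Qu, Q. and Liu, J. S. (2026). TFTF: training-free targeted flow for conditional sampling. arXiv:2602.12932.
- Rohrbach, P. B. and Jack, R. L. (2022). Convergence of random-weight sequential Monte Carlo methods. arXiv:2208.12108.
- Strasman, S., Cardoso, G. V., Le Corff, S., Lemaire, V. and Ocello, A. (2026). Theoretical guarantees for SMC-guided diffusion sampling. arXiv:2607.04780.
- Strassen, V. (1966). A converse to the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete* 4.
- Whiteley, N., Lee, A. and Heine, K. (2016). On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli* 22.
- Wu, L., Trippe, B., Naesseth, C., Blei, D. and Cunningham, J. (2023). Practical and asymptotically exact conditional sampling in diffusion models. *NeurIPS*.

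## Appendix A. The Tree Representation

For a function $F$ of a tree, let $\mathsf S_KF$ be its sum over the $K$ trees of run $K$. Let $N_p(\tau)$ be the number of $\tau$-alive nodes in generation $p$ of a tree.

### A.1. Proof of Proposition 1

Condition on all generations up to $p-1$. The clocks of the nodes in $A_{p-1}^K$ are independent Poisson processes. In their superposition, the successive points belong to independently chosen parents, with probabilities proportional to $w_{p-1}$. The first $K$ points therefore form a multinomial resample. Their states are independent draws from the corresponding proposals. Induction on $p$ completes the proof. ∎

By induction, $A_p^K$ is exactly the set of $\tau^K$-alive nodes of generation $p$ in the $K$ trees. Hence
$$\pi_m^K(\phi)=\frac{\mathsf S_KY_m(\tau^K;\phi)}{\mathsf S_KY_m(\tau^K;1)}\tag{4}$$
whenever the run reaches stage $m$ with positive total weight.

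### A.2. Proof of Proposition 3

Conditioning on the previous generation and using $\pi_{p-1}=w_{p-1}\eta_{p-1}$ gives, by induction,
$$E\sum_{\substack{v\ \tau\text{-alive}\\\text{in generation }p}}F(v)=\tau_1\cdots\tau_p\,\eta_p(F).\tag{5}$$
In particular, $EN_p(\tau)=\tau_1\cdots\tau_p$ and $EY_m(\tau;\psi)=\tau_1\cdots\tau_m\pi_m(\psi)$.

Fix $\psi\in L^1(\pi_m)$ and $\tau$ with positive entries. Put
$$H_p=\frac{Z_{p-1}}{Z_m}R_p\,E_P[g_m(X_m)\psi\mid X_{0:p}].$$
Then $H_m=w_m\psi$ and $H_{p-1}=w_{p-1}\int H_pq_p\,dx_p$. A change of measure gives $\sum_p\eta_p(|H_p|^s)=J_m(s,\psi)$.

The conditional expectation of $Y_m(\tau;\psi)$ given the alive nodes up to generation $p$ is
$$M_p=\tau_{p+1}\cdots\tau_m\sum_{\substack{v\ \tau\text{-alive}\\\text{in generation }p}}H_p(v).$$
For $p\ge1$, given the earlier generations, $M_p$ is compound Poisson with mean $M_{p-1}$. A compound Poisson variable with jump intensity $\nu$ has variance $\int x^2\,d\nu$, finite or not. Orthogonality of martingale increments and (5) give
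$$EY_m(\tau;\psi)^2=\sum_{p=0}^m(\tau_1\cdots\tau_p)(\tau_{p+1}\cdots\tau_m)^2\,\eta_p(H_p^2).\tag{6}$$
If either side is finite, then every $M_p$ is in $L^2$. The identity therefore holds in $[0,\infty]$. This proves part 1.

For $1<s<2$, independent centered variables satisfy $E|\sum\xi_i|^s\le2\sum E|\xi_i|^s$ (von Bahr and Esseen, 1965). Approximate a compound Poisson variable by compound binomial ones and apply Fatou's lemma. Its centered $s$th absolute moment is then at most $2\int|x|^s\,d\nu$. For $\tau=1$ this gives $E|M_p-M_{p-1}|^s\le2\eta_p(|H_p|^s)$. Since $E|M_0|^s=\eta_0(|H_0|^s)$, part 2 follows.

For part 3, take a $1$-alive node of generation $p$ with path $z$. Let $V_p(z)$ be the total weight of its $1$-alive descendants in generation $m$, with $V_m=w_m$. We claim that $EV_p(z)^r\le C(1+w_p(z)^r)$. If this holds at $p+1$, then $V_p(z)$ is a sum of $N\sim{\rm Poisson}(w_p(z))$ i.i.d. terms whose $r$th moment is bounded uniformly in $z$. Minkowski's inequality gives $EV_p(z)^r\le C'EN^r$, which proves the claim at $p$.

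Thus $Y_m(1;1)\in L^r$ for all $m$. Now (V) follows from (6), and $|U_\phi|\le2\|\phi\|_\infty Y_n(1;1)$. ∎

### A.3. Proof of Proposition 2

Let $L_p^K$ be the number of children of $A_{p-1}^K$ born by time $2$.

**Lemma 1.** *For recycled runs, and for fresh runs under (V), almost surely*
$$\tau_p^K\to1,\qquad L_p^K/K\to2,\qquad K^{-1}\mathsf S_KY_m(\tau^K;\phi)\to\pi_m(\phi).$$
*Here $\phi\in L^1(\pi_m)$ for recycled runs, and $\phi$ is bounded for fresh runs.*

*Proof.* Assume without loss of generality that $\phi\ge0$. Almost surely, for all rational $\tau$,
$$K^{-1}\mathsf S_KN_p(\tau)\to\tau_1\cdots\tau_p,\qquad K^{-1}\mathsf S_KY_m(\tau;\phi)\to\tau_1\cdots\tau_m\pi_m(\phi).\tag{7}$$
For recycled runs this is (S1). For fresh runs it is (S3) with $s=2$. Indeed, $Y_m(\tau;1)\in L^2$ by (6), and $N_p(\tau)\in L^2$ because it is conditionally Poisson with mean $\tau_pY_{p-1}(\tau;1)$.

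The left sides of (7) increase in each coordinate of $\tau$, and the limits are continuous. So (7) also holds when the argument on the left is replaced by any sequence, possibly random, that converges to $\tau$.

Suppose $\tau_j^K\to1$ for $j<p$. The number of children of $A_{p-1}^K$ born by time $u$ is
$$\mathsf S_KN_p(\tau_1^K,\dots,\tau_{p-1}^K,u)=(u+o(1))K.$$
Taking $u=1\pm\delta$ shows that $A_p^K$ is eventually well defined and that $\tau_p^K\to1$. Taking $u=2$ gives the second limit. Induction on $p$ and the second part of (7) finish the proof. ∎

The first assertion of Proposition 2 follows from Lemma 1 and (4).

For the second, fix a rational $\delta>0$. There is a finite random $k_0$ such that $\tau^k\le1+\delta$ coordinatewise for all $k\ge k_0$. For large $K$,
$$K\le\Big|\bigcup_{k\le K}A_p^k\Big|\le k_0^2+\mathsf S_KN_p(1+\delta)=\big((1+\delta)^p+o(1)\big)K.$$
Let $\delta\downarrow0$. ∎

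## Appendix B. Comparison with a Sample Mean

Put $\psi=\phi-\pi_n(\phi)$ and
$$S_K(\tau)=\mathsf S_KY_n(\tau;\psi),\qquad S_K^*(\ell)=\sup_{0\le\tau\le\ell}|S_K(\tau)|,\qquad\|a\|_b=\limsup_K\frac{|a_K|}{b_K}.$$
We may take $\Sigma_K=S_K(1)$. By (5), $S_K(\tau)$ is centered for every fixed $\tau$. By (4) and Lemma 1, for large $K$,
$$Ke_K(\phi)=\rho_KS_K(\tau^K),\qquad\rho_K\to1\ \text{ almost surely}.\tag{8}$$

Each $\|S(\ell)\|_b$ is almost surely constant by Kolmogorov's zero–one law. So is $\|Ke_K\|_b$. For fresh runs this is again Kolmogorov's law. For recycled runs it is the Hewitt–Savage law, since $e_K$ is symmetric in the first $K$ trees.

We use the following *shift invariance*. Delete every node of generation $p$ born by time $c$, together with its descendants, and subtract $c$ from the remaining birth times in that generation. The resulting trees have the original law. Splitting $(0,2]$ into two halves in each generation therefore shows that
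$$(S_K(2))_{K\ge1}\ \text{ is a sum of $2^n$ sequences, each distributed as }(S_K(1))_{K\ge1}.\tag{9}$$

### B.1. The Upper Bound

**Lemma 2.** *Let $C_0=30^{n+1}$. For partial sums over i.i.d. trees and any $\ell\in(0,\infty)^n$,*
$$\Pr\Big(\max_{k\le K}S_k^*(\ell)>t\Big)\le C_0\Pr\big(|S_K(\ell)|>t/C_0\big).$$

*Proof.* First restrict each $\tau_p$ to the grid $\{j\ell_p/2^r:0\le j\le2^r\}$. Each tree contributes a vector indexed by the product grid. Inequality (1), with the maximum norm, removes the maximum over $k$.

Suppose that the first $p-1$ coordinates have been fixed at $\ell_1,\dots,\ell_{p-1}$. Condition on the $\ell$-alive nodes up to generation $p-1$ and on their paths. Group the children of the alive nodes in generation $p-1$ by the grid interval that contains their birth time. Each group, with its descendants, contributes a vector indexed by $(\tau_{p+1},\dots,\tau_n)$.

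Poisson processes have stationary independent increments, so these $2^r$ vectors are conditionally i.i.d. Their partial sums are the values of $S_K$ at the successive grid points $\tau_p$. A conditional application of (1) therefore fixes $\tau_p$ at $\ell_p$.

After $n+1$ applications in total, we have the inequality on the grid. Each $S_k$ is a right-continuous step function of $\tau$, so letting $r\to\infty$ proves the lemma. ∎

**Lemma 3.** *For both recycled and fresh trees, $\|S^*(\ell)\|_b\le C_1\|S(\ell)\|_b$ almost surely, where $C_1=2B^2C_0$.*

*Proof.* Let $\lambda>\|S(\ell)\|_b$ be finite. For fresh trees, the second Borel–Cantelli lemma gives $\sum_K\Pr(|S_K(\ell)|>\lambda b_K)<\infty$. Lemma 2 and the first Borel–Cantelli lemma give $\|S^*(\ell)\|_b\le C_0\lambda$.

For recycled trees, the blocks $S_{2^{j+1}}(\ell)-S_{2^j}(\ell)$ are independent, and the $j$th is distributed as $S_{2^j}(\ell)$. Eventually it is at most $2B\lambda b_{2^j}$ in absolute value. Hence
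$$\sum_j\Pr\big(|S_{2^j}(\ell)|>2B\lambda b_{2^j}\big)<\infty.$$
By Lemma 2, eventually $\max_{k\le2^j}S_k^*(\ell)\le2BC_0\lambda b_{2^j}$. Finally, $b_{2^j}\le Bb_K$ for $2^{j-1}<K\le2^j$. ∎

### B.2. The Lower Bound

We must show that the random thresholds cannot systematically cancel a large fluctuation.

**Lemma 4.** *Let $3K/2\le L\le3K$, let $a_1,\dots,a_L$ be real, and let $A$ be a uniformly random $K$-subset of $\{1,\dots,L\}$. Then*
$$\Pr\Big(\Big|\sum_{i\in A}a_i\Big|\ge\frac13\Big|\sum_{i=1}^La_i\Big|\Big)\ge\frac1{216}.$$

*Proof.* Let $\bar a$ be the average of the $a_i$. Put $m_j=L^{-1}\sum_i(a_i-\bar a)^j$ and $\zeta=\sum_{i\in A}(a_i-\bar a)$. The case $m_2=0$ is immediate. Otherwise,
$$E\zeta^2=Km_2\frac{L-K}{L-1}\ge\frac{Km_2}3.$$
A convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). Since $m_4\le Lm_2^2$,
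$$E\zeta^4\le Km_4+3K^2m_2^2\le6K^2m_2^2\le54(E\zeta^2)^2.$$
Because $E\zeta=0$, Hölder's inequality gives, for either sign,
$$\frac{(E\zeta^2)^3}{E\zeta^4}\le(E|\zeta|)^2=4(E\zeta_\pm)^2\le4\,E\zeta^2\,\Pr(\pm\zeta>0).$$
So each sign has probability at least $1/216$. When $\zeta\bar a\ge0$, the sample sum has absolute value at least $K|\bar a|\ge L|\bar a|/3$. ∎

**Lemma 5.** *In the setting of Proposition 4, $\|Ke_K\|_b\ge3^{-n}\|S(2)\|_b$ almost surely.*

*Proof.* Generate the $2$-alive parts of all trees in two rounds. First give each node of generation $p<n$ a ${\rm Poisson}(2w_p)$ number of children and draw their paths. Let $\mathcal G_0$ be the $\sigma$-field of this round. Then give every non-root node an independent uniform birth time in $(0,2]$. Let $\mathcal G_p$ be generated by $\mathcal G_0$ and the birth times up to generation $p$. Every $S_K(2)$ is $\mathcal G_0$-measurable.

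Fix $K$, and let $\Omega_p$ be the event that $3K/2\le L_j^K\le3K$ for all $1\le j\le p$. On $\Omega_p$, the sets $A_0^K,\dots,A_p^K$ consist of $2$-alive nodes. By induction, $\Omega_p\in\mathcal G_{p-1}$ for $p\ge1$.

On $\Omega_p$, let $D_p$ be the sum of $w_n\psi$ over the $2$-alive nodes of generation $n$ whose ancestor in generation $p$ lies in $A_p^K$. Thus $D_0=S_K(2)$, and $D_n=S_K(\tau^K)$ on $\Omega_n$.

On $\Omega_p$, the variable $D_{p-1}$ is a sum of one term for each of the $L_p^K$ candidate children. The term attached to a child is determined by the first round. Given $\mathcal G_{p-1}$, the set $A_p^K$ is a uniform $K$-subset of these children, and $D_p$ is the corresponding subsum. Define
$$F_p^K=\Omega_p^c\cup\big(\Omega_p\cap\{|D_p|\ge3^{-p}|D_0|\}\big)\in\mathcal G_p.$$
Lemma 4 gives $\Pr(F_p^K\mid\mathcal G_{p-1})\ge1/216$ on $F_{p-1}^K$. Hence $\Pr(F_n^K\mid\mathcal G_0)\ge216^{-n}$.

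Now let $0<\lambda<\|S(2)\|_b$. Let $K_1<K_2<\cdots$ be the indices with $|S_K(2)|>\lambda b_K$. They are $\mathcal G_0$-measurable, so $\Pr(F_n^{K_j})\ge216^{-n}$ for every $j$. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $216^{-n}$.

By Lemma 1, $\Omega_n$ holds for all large $K$. By (8), $\|Ke_K\|_b\ge3^{-n}\lambda$ with positive probability. This upper limit is almost surely constant, and $\lambda$ was arbitrary. ∎

### B.3. Proof of Proposition 4

Eventually $\tau^K\le2$. So (8), Lemma 3 and (9) give
$$\|Ke_K\|_b\le\|S^*(2)\|_b\le C_1\|S(2)\|_b\le2^nC_1\|S(1)\|_b.$$
Lemmas 3 and 5 give
$$\|S(1)\|_b\le\|S^*(2)\|_b\le C_1\|S(2)\|_b\le3^nC_1\|Ke_K\|_b.$$
Take $C=3^nC_1$. ∎

## Appendix C. Proof of Proposition 5

**Polynomial rates.** Parts (a) and (c) follow from Proposition 4, (S1) and (S3).

**Infinite upper limits.** If $\sigma(\phi)=\infty$, part (b) follows from Proposition 4 and (S2).

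For (d), let $b_K=\sqrt{2K\log K}$ for large $K$, and suppose that $\|Ke_K\|_b<\infty$. Proposition 4 and independence give $\sum_K\Pr(|\Sigma_K|>\lambda b_K)<\infty$ for some $\lambda$. Let $U_i,U_i'$ be independent copies of $U_\phi$. Lévy's inequality gives
$$\Pr\Big(\max_{i\le K}|U_i-U_i'|>2\lambda b_K\Big)\le4\Pr(|\Sigma_K|>\lambda b_K).$$
Therefore $\sum_KK\Pr(|U_1-U_1'|>2\lambda b_K)<\infty$. This is the moment condition of (d) for $U_1-U_1'$, which implies it for $U_\phi$.

**Exact constants.** It remains to treat two cases:

- recycled runs with $\sigma=\sigma(\phi)<\infty$, where we take $b_K=\sqrt{2K\log\log K}$ for large $K$;
- fresh runs with the moment condition of (d), where we take $b_K=\sqrt{2K\log K}$ for large $K$.

In both cases $\|S(1)\|_b=\sigma$, by (S2) or (S4).

Fix $0<\delta<1$ and put
$$\Delta_K=\sup_{\tau\in[1-\delta,1+\delta]^n}|S_K(\tau)-S_K(1)|.$$
Let $\ell^{(p)}$ have $p$th coordinate $2\delta$ and all other coordinates $2$. Move from the constant vector $1-\delta$ to $\tau$ one coordinate at a time. The $p$th increment of $S_K$ involves only birth times in $(1-\delta,\tau_p]$ in generation $p$. Shifting that generation by $1-\delta$ shows that
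$$\Delta_K\le2\sum_{p=1}^nV_K^{(p)},\qquad(V_K^{(p)})_{K\ge1}\overset d=\big(S_K^*(\ell^{(p)})\big)_{K\ge1}.\tag{10}$$

The variable $Y_n(\ell^{(p)};\psi)$ is centered. By (6), its variance is at most $4^n\delta\sigma^2$. Lemma 2 with $K=1$ and $\ell=2$, together with (9), gives
$$\Pr\big(|Y_n(\ell^{(p)};\psi)|>t\big)\le C'\Pr(|U_\phi|>t/C').$$
So this variable inherits the moment condition of $U_\phi$. Apply (S2) or (S4) to it, and then Lemma 3 and (10). We obtain
$$\|\Delta\|_b\le n2^{n+1}C_1\sigma\sqrt\delta.$$

By (8) and Lemma 1, for all $K$ beyond a finite random index,
$$|Ke_K-S_K(1)|\le2\Delta_K+\delta|S_K(1)|.\tag{11}$$
Letting $\delta\downarrow0$ along a sequence gives $\|Ke_K-S_K(1)\|_b=0$. This proves the exact constants in (b) and (d), and the first limit in (2).

For the second limit in (2), combine (10), Lemma 2 and Chebyshev's inequality. For every $\varepsilon>0$,
$$\Pr\Big(\max_{k\le K}\big(2\Delta_k+\delta|S_k(1)|\big)>\varepsilon\sqrt K\Big)\le C''\sigma^2\delta/\varepsilon^2,$$
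where $C''$ depends only on $n$. The finitely many indices excluded from (11) contribute $o(\sqrt K)$ almost surely. Let $K\to\infty$ and then $\delta\downarrow0$. ∎

## Appendix D. Proof of Proposition 6

Proposition 1 and Lemma 1 use only proposal kernels and nonnegative weights with $\eta_p(w_p)=1$. They therefore hold on general state spaces, with (V) read as $Y_m(1;1)\in L^2$ for all $m$. The same is true of the moment bound in Proposition 3, part 3.

**Deterministic schedules.** Regard the history of one island as a single particle. Its incremental weight is $W_p=K^{-1}\sum_kw_p^{(k)}$, and its test function is $\Phi=\pi_n^K(\phi)$. An island whose weights all vanish keeps weight zero. For $F\ge0$,
$$E\big[W_m\pi_m^K(F)\mid\text{past}\big]=\pi_{m-1}^K\Big(\int w_mFq_m\,dx_m\Big).$$
Induction gives the standard identity $E[W_0\cdots W_m\,\pi_m^K(F)]=\pi_m(F)$.

Fix a deterministic schedule of outer resampling, and merge the stages between consecutive resamplings. Nested TFTF is then an SMC sampler with $M$ particles, whose weights are products of the $W_p$. By the identity above, these weights are correctly normalized, and $\Phi$ is integrable under the final target with mean $\pi_n(\phi)$. Lemma 1 gives almost sure convergence for recycled runs.

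If $\int w_p^2q_p\,dx_p$ is uniformly bounded, then so is $E[W_p^2\mid\text{past}]$, by Jensen's inequality. The same follows for the products. Thus (V) holds, and fresh runs converge almost surely for bounded $\phi$. By independence, their probabilities of an error exceeding any fixed $\varepsilon>0$ are summable in $M$.

**Adaptive schedules.** Build trees whose nodes are islands. Give each node Poisson children at a rate equal to its weight accumulated since the last outer resampling. These children restart the accumulation. Give the node also one independent *continuation* child, which keeps accumulating.

At each stage, a run takes either the $M$ earliest Poisson children or the $M$ continuation children of its current nodes. This realizes all $2^n$ deterministic schedules on the same trees.

An adaptive decision depends only on earlier generations, so the construction also gives the adaptive run its correct law. That run coincides with one of the $2^n$ scheduled runs. Its absolute error is therefore at most the largest of theirs.

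For recycled trees this maximum tends to zero almost surely. Convergence in probability follows for any implementation with the same law. Under the additional hypotheses, a union bound makes the adaptive error probabilities summable. The first Borel–Cantelli lemma then applies under every joint law. ∎

## Appendix E. Details of the Toy Example

The exact velocity field is $v(x,t)=(2t-1)x/(t^2+(1-t)^2)$. The stochastic flow of Qu and Liu has drift $\alpha(t)(-x+tv)+v$ and squared diffusion coefficient $2(1-t)\alpha(t)$. At $t=1/2$ we have $v=0$, and the guided velocity is $-\beta x$. This gives the kernels in Section 4.

**Moments.** Under $P$, write $X_0=u/\sqrt2$ and $X_1=(u/2+z)/\sqrt2$, with $u,z$ independent standard normal variables. Up to constant factors,
$$g_0=e^{-u^2/4},\qquad g_1=e^{-\frac25(u/2+z)^2},\qquad h_1/q_1=e^{\beta uz/2+\beta^2u^2/8}.$$
The conditional mean of $w_1$ under the proposal is proportional to $E_P[g_1|u]/g_0\propto e^{7u^2/36}$.

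Moreover, $\eta_1(w_1^s)$ is proportional to $E_P[R_1^{s-1}g_1^s]$, and hence to $\iint e^{-Q_s/2}\,du\,dz$, where
$$Q_s=u^2+z^2+\frac{4s}5\Big(\frac u2+z\Big)^2-(s-1)\Big(\beta uz+\frac{2+\beta^2}4u^2\Big).$$
The integral is finite exactly when $Q_s$ is positive definite, which is condition (3). The form is affine in $s$ and positive definite at $s=1$, so the admissible $s\ge1$ form an interval $[1,s_*)$. At $s=2$, (3) reduces to $(17-9\beta)(1+\beta)>0$. At $\beta=1$, it reduces to $9s^2-19s-30<0$.

Given the root, $U_\phi$ is a sum of a ${\rm Poisson}(w_0)$ number of i.i.d. terms $\pm w_1/2$, and $w_0$ is bounded. Minkowski's inequality gives $E|U_\phi|^s\le C\eta_1(w_1^s)$. Restricting to the event of exactly one child gives the reverse inequality with another constant. Since $g_0$ and $g_1$ are bounded, (V) holds exactly when $s_*>2$. The rates in Section 4 now follow from Proposition 5.

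**Failure of fresh runs.** Let $\beta\ge17/9$, so that $\eta_1(w_1^2)=\infty$. Since $w_0$ is bounded, $N_1(\tau)\in L^2$, and the proof of Lemma 1 still gives $\tau_1^K\to1$.

Let $B_{K,i}$ be the event that both of the following hold in run $K$:

- Root $i$ has exactly one child born by time $2$. That child is born by time $1/2$ and has $w_1>4K$.
- The sum of $Y_1(2;1)$ over the other trees is at most $4K$.

The two conditions are independent, and the second has probability at least $1/2$ by Markov's inequality. For fixed $K$ the events $B_{K,i}$ are disjoint. Hence
$$\Pr\Big(\bigcup_iB_{K,i}\Big)\ge\frac K4\,e^{-2\|w_0\|_\infty}\,\eta_1(w_1>4K).$$
The right side is not summable. By independence of the runs, almost surely a single output particle carries at least half of the weight for infinitely many $K$.

This rules out weak convergence to the atomless posterior. Weak convergence on $\mathbb R$ is determined by countably many bounded continuous functions, so almost sure convergence fails for at least one of them. ∎
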